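# A short proof of Bayes factor consistency in semiparametric linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kundu and Dunson extended mixtures of $g$-priors to linear models with Dirichlet process mixture residuals, and stated a Bayes factor consistency theorem for fixed and diverging model dimensions. Their argument studies one Bayes factor for each cluster allocation and then takes a maximum over allocations. We give a short, self-contained proof that instead bounds a single truncated expectation, using a volume computation and a linear test. It needs no asymptotics for integrals over $g$, no limits of coefficients of determination, and no uniformity over allocations. All conclusions of the theorem follow, under weaker conditions on the design.

## 1. INTRODUCTION

Mixtures of $g$-priors (Zellner and Siow, 1980; Liang et al., 2008) are a standard tool for comparing linear models, partly because their Bayes factors are consistent. For Gaussian residuals this is proved by analysing an explicit integral over $g$ (Guo and Speckman, 2009). Chib and Kuffner (2016) review the subject.

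Less is known when the residual density is unspecified. Kundu and Dunson (2011, 2014) gave it a Dirichlet process (DP) mixture prior and adapted the $g$-prior to the induced clustering. Their main result is Theorem I of the 2011 version, which we cite as KD. Chae, Lin and Dunson (2019) obtained selection consistency for symmetric residuals and different priors, through a local asymptotic normality expansion. Chatterjee, Maitra and Bhattacharya (2020) identified the exponential rate of general Bayes factors, which does not decide nested comparisons where that rate is zero. We know of no other proof of KD's theorem.

KD condition on the cluster allocation. They adapt Guo and Speckman's upper and lower estimates for the integrals over $g$, insert almost sure limits of two coefficients of determination, and bound the Bayes factor by its largest conditional value. The last step needs convergence that is uniform over a growing family of allocations. This is not supplied: each limit is derived for one allocation, with the data generated from that same allocation.

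We average over allocations instead. The marginal likelihood of the true model dominates an explicit multiple of the sampling density. It therefore suffices to show that the competing model gives little mass to a set that contains the data. When its prior variance is large, this follows from a volume computation. When its prior variance is small, it follows from a tail bound.

Combining a change of measure with a test goes back to Schwartz (1965), and Kleijn (2021) develops it for Bayes factors with prior-averaged tests. Comparing the prior masses of two models near the truth is the approach of Ghosal, Lember and van der Vaart (2008). The invariance of the flat location-scale prior is classical (Pitman, 1939; Berger, Pericchi and Varshavsky, 1998), as is the symmetrization used for our tail bound. Our contribution is to combine these ideas so that the residual density never has to be estimated.

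Section 2 describes the model, Section 3 states the results, and Section 4 discusses them. Proofs are in the Appendix.

## 2. MIXTURES OF SEMIPARAMETRIC $g$-PRIORS

### 2.1 Model formulation

For $j=1,2$, let $X_j$ be an $n\times p_j$ matrix of full column rank, with column space $V_j$. Model $\mathcal M_j$ is

$$Y=X_j\beta_j+\sigma\epsilon,\qquad \epsilon_i=\alpha_i+z_i,\qquad \alpha_i\mid P\overset{iid}{\sim}P,\qquad P\sim DP\big(m\,N(0,1)\big). \tag{1}$$

Here $m>0$ is fixed, the $z_i$ are independent standard normals, and $\sigma^2$ is KD's $\tau^{-1}$. Each $\epsilon_i$ is marginally $N(0,2)$.

Ties among the $\alpha_i$ divide the sample into $K$ clusters. Let $A$ be the $n\times K$ matrix of cluster indicators and $w_A$ its probability. Given $A$, we have $\epsilon\sim N(0,\Sigma_A)$ with $\Sigma_A=I+AA'$. The count $K$ is a sum of independent Bernoulli variables with means $m/(m+i)$, $0\le i<n$ (Antoniak, 1974), so $EK=O(\log n)$.

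Write $|x|$ for the Euclidean norm, $|x|_\infty=\max_i|x_i|$, and

$$\|x\|_A^2=x'\Sigma_A^{-1}x=\min_\eta\big\{|x-A\eta|^2+|\eta|^2\big\}. \tag{2}$$

For the single cluster $A=1_n$ we drop the subscript, and we denote the corresponding inner product by $\langle\cdot,\cdot\rangle$. Note that $\|x\|=|x|$ when $1_n'x=0$. Taking $\eta$ zero or constant in (2) gives

$$\|x\|_A\le |x|,\qquad \|x\|_A\le\sqrt K\,\|x\|. \tag{3}$$

The semiparametric $g$-prior is $\beta_j\mid A,g,\sigma\sim N\big(0,g\sigma^2(X_j'\Sigma_A^{-1}X_j)^{-1}\big)$. Equivalently, $X_j\beta_j=\sigma\sqrt g\,\xi_j$, where $\xi_j$ is standard normal on $(V_j,\|\cdot\|_A)$. In particular $\mathrm{Cov}(\xi_j\mid A)\le\Sigma_A$. The scale has prior $d\sigma/\sigma$, and $g$ has a proper prior $\pi$ that may depend on $n$.

### 2.2 The Bayes factor

Let $\phi_{A,\sigma}$ be the $N(0,\sigma^2\Sigma_A)$ density. Completing the square shows that, given $(A,g,\sigma)$, the density of $Y$ under $\mathcal M_j$ is

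$$f_j(y\mid A,g,\sigma)=(1+g)^{-p_j/2}\max_{v\in V_j}\ \phi_{A,\sigma}(y-v)\exp\Big\{-\frac{\|v\|_A^2}{2g\sigma^2}\Big\}. \tag{4}$$

The marginal likelihoods and the Bayes factor are

$$L_j(y)=\sum_Aw_A\iint f_j(y\mid A,g,\sigma)\,\pi(dg)\,\frac{d\sigma}{\sigma},\qquad BF^n_{21}=\frac{L_2(Y)}{L_1(Y)}. \tag{5}$$

## 3. ASYMPTOTIC PROPERTIES

As in Section 3 of KD, probabilities refer to model (1) with $j=1$ and given values of $\beta_1$ and $\sigma$. The Bayes factor is invariant under rescaling of $Y$, so we take the true $\sigma$ to be 1 and write $Y=\mu+\epsilon$ with $\mu=X_1\beta_1$.

Let $\mathcal C_\infty$ be the set of partitions of the positive integers, each restricted to $\{1,\dots,n\}$ at sample size $n$. In our notation KD assume the following.

*(A1)* For every $A\in\mathcal C_\infty$, $\|\mu\|_A^2/n$ has a limit in $(0,\infty)$.

*(A2)* If $\mathcal M_1\not\subseteq\mathcal M_2$, the same holds for $\min_{v\in V_2}\|\mu-v\|_A^2/n$.

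*(A3)* For some $k\ge0$, $\pi([s_n,cs_n])\asymp n^{-k}$ whenever $c>1$ and $s_n/n$ has a limit in $(0,\infty)$.

*(A4)* $\int(1+g)^{k_u}\pi(dg)\asymp1$ for some $k_u$ with $k-(p_2-p_1)/2<k_u\le k$.

For diverging dimensions they also strengthen (A2), which we will not need. From (A1) and (A2) we use only three consequences.

*(B1)* $|\mu|^2=O(n)$ and $\|\mu\|\ge n^{1/2-o(1)}$.

*(B2)* If $\mathcal M_1\not\subseteq\mathcal M_2$, then $\min_{v\in V_2}\|\mu-v\|\ge n^{1/2-o(1)}$.

*(B3)* $|\mu|_\infty\ge n^{1/2-o(1)}$.

**Lemma 1.** *(A1) implies (B1) and (B3), and (A2) implies (B2).*

**Theorem I.** *Assume (B1) and (A3).*

*(I) Let $p_1,p_2$ be fixed. If $\mathcal M_1\subset\mathcal M_2$ and (A4) holds, then $BF^n_{21}\to0$ in probability, and almost surely when $p_2-p_1>2+2(k-k_u)$. If $\mathcal M_1\not\subseteq\mathcal M_2$ and (B2) holds, then $BF^n_{21}\to0$ almost surely.*

*(II) Let $p_1=O(n^{a_1})$ with $0\le a_1<1$, and let $p_1=o(p_2)$ and $p_2=o(n)$. If $a_1\ge1/2$, assume also (B3). Then $BF^n_{21}\to0$ almost surely.*

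By Lemma 1, this contains KD's Theorem I. Their condition $p_j=O(n^{a_j})$ with $a_1<a_2<1$ refers to exact orders of growth, since otherwise the two models could coincide. It therefore implies the dimension conditions in (II).

Weakening the assumptions matters, because (A1) is very restrictive. If $\mu_1,\mu_2,\dots$ is one fixed sequence and $|\mu|^2/n$ converges, then $|\mu|_\infty=o(\sqrt n)$, and the proof of Lemma 1 shows that (A1) fails for some $A$. By contrast, $\|x\|^2\ge\sum_i(x_i-\bar x)^2$, so (B1) and (B2) are ordinary design conditions. Condition (B3) enters only when $a_1\ge1/2$, and the following supplement covers bounded regression functions in that range too.

**Theorem II.** *Part (II) of Theorem I remains true when (B3) is replaced by $|\mu|_\infty\le n^{o(1)}$.*

**REMARK 1.** KD mention an extension to the improper prior $\pi(dg)=dg/(1+g)$. For $p_2\ge1$, the conclusions of Theorem I hold for this prior with $k=k_u=0$.

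**REMARK 2.** The residual law in (1) cannot be replaced by an arbitrary true density. For sufficiently heavy-tailed i.i.d. residuals, consistency can fail even under (A1)–(A3).

## 4. DISCUSSION

The proof of Theorem I uses only two properties of the allocation law: it arises from conditionally i.i.d. sampling, and $EK=n^{o(1)}$. For diverging dimensions, nested and non-nested models are treated together, and no separation between them is required. For nested models of fixed dimension the proof also gives the rate $BF^n_{21}=O_P(n^{-\Delta+\delta})$ for every $\delta>0$, where

$$\Delta=(p_2-p_1)/2-(k-k_u).$$

We do not address which prescribed residual densities give consistency.

## APPENDIX: PROOF OF RESULTS

Throughout, $n$ is large, $C$ denotes constants independent of $n$, and $E[W;\Omega]$ means $E[W1_\Omega]$.

**Proof of Lemma 1.** Taking $A=I_n$ and $A=1_n$ gives (B1) and (B2).

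For (B3), suppose that $\liminf|\mu|_\infty^2/n=0$. Choose $n_1<n_2<\cdots$ so that, for $l\ge2$, $(n_{l-1}+2l)|\mu|_\infty^2\le n/l$ at $n=n_l$. At that sample size, round each $\mu_i$ with $n_{l-1}<i\le n_l$ toward zero on the grid
$$\{0\}\cup\{\pm|\mu|_\infty(1-1/l)^j:j\ge0\},$$
and group these indices into new clusters by rounded value. This defines one $A\in\mathcal C_\infty$. In (2), let $\eta$ be the rounded value on the new clusters and zero on the earlier ones. At $n=n_l$ we obtain
$$\|\mu\|_A^2\le n_{l-1}|\mu|_\infty^2+|\mu|^2/l^2+2l|\mu|_\infty^2=o(n),$$
contradicting (A1). ∎

**Proof of Theorem I.** Put $p=p_2$, and let $r(y)$ be the Euclidean distance from $y$ to $V_2$.

*Step 1: Two tail bounds.* For $\|u\|=1$, $x>0$ and $y_0\in\mathbb R^n$,

$$\Pr(\langle u,\epsilon\rangle\ge x)\le2e^{-x/8},\qquad \Pr\big(r(y_0+\epsilon)<\sqrt n/2\big)\le e^{-n/8}. \tag{6}$$

For the first bound, write $\langle u,y\rangle=a'y$, so that $|a|^2+(1_n'a)^2=1$. Let $\tilde\epsilon$ be an independent copy of $\epsilon$ given $P$, and put $\zeta=\epsilon-\tilde\epsilon$. Given $P$, the $\zeta_i$ are independent and symmetric. Marginally, each is a mixture of $N(0,2)$ and $N(0,4)$. Symmetry and convexity give
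$$Ee^{a'\zeta/4}=E\prod_i\cosh(a_i\zeta_i/4)\le Ee^{\sum_ia_i^2\zeta_i^2/32}\le Ee^{\zeta_1^2/32}\le2/\sqrt3.$$
Now $a'\epsilon=E[a'\zeta+(1_n'a)\tilde\epsilon_1\mid\epsilon,P]$. The Jensen and Cauchy–Schwarz inequalities give $Ee^{a'\epsilon/8}\le(2e^{1/16}/\sqrt3)^{1/2}<2$, and Markov's inequality applies.

For the second bound, condition on the $\alpha_i$. Then $r(y_0+\epsilon)^2$ is noncentral $\chi^2_{n-p}$, so $Ee^{-r^2/2}\le2^{-(n-p)/2}\le e^{-n/4}$ once $p\le n/4$. Markov's inequality applies again.

*Step 2: The denominator.* Let $q_\sigma=\sum_Aw_A\phi_{A,\sigma}$ be the density of $\sigma\epsilon$. Take $v=\mu$ in (4), and keep only $n\le g\le2n$ and $\sigma\ge1/e$ in (5). Since $\|\mu\|_A^2\le|\mu|^2\le Cn$, assumption (A3) gives

$$L_1(\mu+x)\ge\frac1{D_n}\int_{1/e}^\infty q_\sigma(x)\,\frac{d\sigma}\sigma,\qquad D_n=Cn^k(3n)^{p_1/2}. \tag{7}$$

For $\sigma\ge1$ we have $q_\sigma\ge\sigma^{-n}q_1$, so the integral is at least $q_1(x)/n$. As $q_1$ is the density of $\epsilon$, every measurable $F\ge0$ and Borel set $B$ satisfy

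$$E\Big[\frac{F(Y)}{L_1(Y)};\,Y\in B\Big]\le nD_n\int_BF. \tag{8}$$

The factor $n$ can be removed when $F(x)\le s^nF(sx)$ for all $s\ge1$. In that case, if $B'\supset sB$ for all $s\in[1,e]$, then

$$E\Big[\frac{F(\epsilon)}{L_1(Y)};\,\epsilon\in B\Big]\le D_n\int_{B'}F. \tag{9}$$

To see this, let $S$ be independent of $\epsilon$, with density $1/s$ on $[1,e]$. Then $S\epsilon$ has density $h=\int_1^eq_\sigma\,d\sigma/\sigma$. The integral in (7) is at least $\int_{1/S}^{e/S}q_\sigma(x)\,d\sigma/\sigma=S^nh(Sx)$. Hence $F(\epsilon)/L_1(Y)\le D_nF(S\epsilon)/h(S\epsilon)$. Taking the expectation over $\{S\epsilon\in B'\}$ gives (9).

*Step 3: The numerator.* Choose a $\langle\cdot,\cdot\rangle$-orthonormal basis $v_1,\dots,v_p$ of $V_2$ with $1_n'v_i=0$ for $i<p$. Let $dv$ be Lebesgue measure in these coordinates. For $\ell\ge1$, put
$$G(y_0,\ell)=\Big\{y:\ \max_i|\langle v_i,y-y_0\rangle|\le\ell,\quad \sqrt n/2\le r(y)\le\ell\sqrt n\Big\}.$$
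For $v\in V_2$ we have $r(v+\sigma\epsilon)=\sigma r(\epsilon)$. So the condition $v+\sigma\epsilon\in G(y_0,\ell)$ confines $\sigma$ to an interval of $d\sigma/\sigma$-measure $\log2\ell$, and this interval does not depend on $v$.

Given $t\ge1$, split (5) as $L_2=L^++L^-$, according to whether $\min(g,g\sigma^2)\ge t$ or not.

Consider $L^+$. By Hadamard's inequality and (3), the prior density of $X_2\beta_2$ with respect to $dv$ is at most
$$(g\sigma^2)^{-p/2}\det(v_i'\Sigma_A^{-1}v_j)^{1/2}\le(g\sigma^2)^{-p/2}\prod_i\|v_i\|_A\le(g\sigma^2)^{-p/2}\sqrt K.$$
Therefore

$$L^+\le\pi([t,\infty))\,t^{-p/2}\Lambda,\qquad \Lambda(y)=\sum_Aw_A\sqrt K\int_0^\infty\!\!\int_{V_2}\phi_{A,\sigma}(y-v)\,dv\,\frac{d\sigma}\sigma. \tag{10}$$

The function $\Lambda$ is invariant under translation by $V_2$, and $\Lambda(sy)=s^{p-n}\Lambda(y)$. Moreover,

$$\int_{G(y_0,\ell)}\Lambda=E\Big[\sqrt K\iint1\{v+\sigma\epsilon\in G(y_0,\ell)\}\,dv\,\frac{d\sigma}\sigma\Big]=(2\ell)^p\log(2\ell)\,E\sqrt K, \tag{11}$$

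because for each admissible $\sigma$ the vector $v$ ranges over a cube of side $2\ell$.

Now consider $L^-$. Let $\|u\|=1$ and $d=\langle u,\mu\rangle>0$, and put
$$B=G(\mu,\ell)\cap\{y:\langle u,y\rangle\ge d/2\}.$$
We claim that

$$\int_BL^-\le\log(2\ell)\Big\{e^{-n/8}+\Pr\Big(\langle u,\epsilon\rangle\ge\frac d{6\ell\sqrt t}\Big)\Big\}. \tag{12}$$

With $g\sim\pi$ and $Z=\sqrt g\,\xi_2+\epsilon$, the left side equals
$$E\int1\{\min(g,g\sigma^2)<t,\ \sigma Z\in B\}\,\frac{d\sigma}\sigma.$$
The inner integral is at most $\log2\ell$. Suppose it is nonzero and $r(\epsilon)\ge\sqrt n/2$. Any contributing $\sigma$ is then at most $2\ell$, so $\sigma^2(1+g)\le8\ell^2t$, and hence
$$\frac{\langle u,Z\rangle}{\sqrt{1+g}}\ge\frac d{6\ell\sqrt t}.$$
Given $(A,g)$, the left side is a centred normal variable. Its variance is at most that of $\langle u,\epsilon\rangle$, since $Z$ has covariance at most $(1+g)\Sigma_A$. Together with (6), this proves (12).

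If $u$ is $\langle\cdot,\cdot\rangle$-orthogonal to $V_2$, then $\langle u,Z\rangle=\langle u,\epsilon\rangle$ and the restriction on $g$ is unnecessary. In that case (12) holds with $L_2$ in place of $L^-$ and $t=1$.

*Step 4: Conclusion.* Take $\ell=\log^2n$. In each case below we choose $u$ with $d\ge n^{1/2-o(1)}$. Then $Y\in B$ whenever $r(Y)\ge\sqrt n/2$ and all of $|\epsilon_i|$, $|\langle v_i,\epsilon\rangle|$ and $|\langle u,\epsilon\rangle|$ are at most $\ell/2$, because then $r(Y)\le|Y|\le\ell\sqrt n$. By (6) and $\epsilon_i\sim N(0,2)$, we have $\sum_n\Pr(Y\notin B)<\infty$. Put
$$\rho_n=E[BF^n_{21};\,Y\in B].$$
By Markov's inequality and the Borel–Cantelli lemma, $BF_{21}^n\to0$ in probability if $\rho_n\to0$, and almost surely if $\sum_n\rho_n<\infty$.

*Case (I), non-nested.* Let $u$ be the normalized component of $\mu$ orthogonal to $V_2$ in $\langle\cdot,\cdot\rangle$. By (B2), $d\ge n^{1/2-o(1)}$. Then (8), (6) and the last form of (12) give $\rho_n\le nD_n\exp(-n^{1/2-o(1)})$, which is summable.

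*Case (I), nested.* Take $u=\mu/\|\mu\|$ and $t=n^{1-\delta}$, with $0<\delta<1$. By (8), (12) and (6), $L^-$ contributes at most $nD_n\exp(-n^{\delta/2-o(1)})$ to $\rho_n$.

Since $\mu\in V_2$, we have $\Lambda(Y)=\Lambda(\epsilon)$, and $Y\in B$ implies $\epsilon\in G(0,\ell)$. Also $\pi([t,\infty))\le Ct^{-k_u}$, by (A4) if $k_u\ge0$ and trivially otherwise. Apply (9) to $F=\Lambda$ with the sets $G(0,\ell)$ and $G(0,e\ell)$. By (10) and (11), $L^+$ contributes at most $D_nt^{-k_u-p_2/2}n^{o(1)}$. Thus
$$\rho_n\le n^{-\Delta+\delta(k_u+p_2/2)+o(1)}.$$
Assumption (A4) gives $\Delta>0$, so $\rho_n\to0$ for small $\delta$. If $p_2-p_1>2+2(k-k_u)$, then $\Delta>1$, and $\rho_n$ is summable for small $\delta$.

*Case (II).* If $a_1<1/2$, take $u=\mu/\|\mu\|$ and set $\kappa=1/2$. Otherwise choose $i$ with $|\mu_i|=|\mu|_\infty$, define $u$ by $\langle u,y\rangle=\mathrm{sign}(\mu_i)\,y_i/\sqrt2$, and set $\kappa=1$. In the latter case $\|u\|=1$, the variable $\langle u,\epsilon\rangle$ is standard normal, and $d\ge n^{1/2-o(1)}$ by (B3).

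Choose $\delta>0$ with $\kappa(1-\delta)>a_1$, and put $t=n^\delta$. From (6), (8) and (10)–(12),
$$\rho_n\le n^{Cp_1}\Big\{n^{-(\delta/2-o(1))p_2}+\exp\big(-n^{\kappa(1-\delta)-o(1)}\big)\Big\}.$$
This is summable because $1\le p_1=o(p_2)$ and $p_1=O(n^{a_1})$. ∎

The remaining arguments concern only the supplements.

**Proof of Theorem II.** We construct another test with $\kappa=1$. Let $s\in\{\pm1\}^n$ equal $+1$ exactly at the $\lfloor n/2\rfloor$ largest $\mu_i$, and let $c$ be a median separating the two groups. By (2), $|\mu-c1_n|^2\ge\|\mu\|^2-c^2$. So (B1) gives
$$s'\mu\ge\sum_i|\mu_i-c|-|c|\ge\frac{\|\mu\|^2-c^2}{2|\mu|_\infty}-|c|\ge n^{1-o(1)}.$$
Define $u$ by $\langle u,y\rangle=s'y/\nu$, where $\nu^2=n+(1_n's)^2$. Then $\|u\|=1$ and $d\ge n^{1/2-o(1)}$. Add the constraint $|y|\le\ell\sqrt n$ to $B$. The bound on $\Pr(Y\notin B)$ in Step 4 already allows for this.

Let $\Pi_A$ be the Euclidean projection onto the columns of $A$, and put $b=(s-\Pi_As)/\nu$. Then $b'\Sigma_Ab=|b|^2\le1$. If $|\Pi_As|\le d/(4\ell)$, every $y\in B$ satisfies $b'y\ge d/4$. The proof of (12) therefore applies with the probability there replaced by
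$$\Pr\Big(N(0,1)\ge\frac d{12\ell\sqrt t}\Big)+\Pr\Big(|\Pi_As|>\frac d{4\ell}\Big).$$

In the second term, exchangeability of $A$ lets us replace $s$ by i.i.d. signs conditioned to have $\lfloor n/2\rfloor$ positive entries. The conditioning event has probability at least $1/(n+1)$. For unconditioned signs, $|\Pi_As|^2=\sum_{j\le K}T_j^2$, where the normalized cluster sums $T_j$ are independent given $A$. With an independent $z\sim N(0,1)$,
$$Ee^{T_j^2/4}=Ee^{zT_j/\sqrt2}\le Ee^{z^2/4}=\sqrt2.$$
The second term is thus at most $(n+1)E[2^K]\,e^{-d^2/(64\ell^2)}$, and $E[2^K]\le e^{EK}\le n^C$. Case (II) now applies with $\kappa=1$. ∎

**Proof of Remark 1.** Step 2 holds with $k=0$. Bound (10) holds with 2 in place of $\pi([t,\infty))$, since $\int_{g\sigma^2\ge t}(g\sigma^2)^{-p/2}dg/g\le2t^{-p/2}$.

In the proof of (12), the constraint $\sigma r(\epsilon)\ge\sqrt n/2$ forces $g\le t(1+4|\epsilon|^2/n)$. For fixed $g$ this has probability at most $\min(1,9t/g)$. Applying Cauchy–Schwarz and then integrating over $g$ replaces the braces in (12) by $C(1+\log t)$ times their square root. The nested case and Case (II) are unaffected.

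In the non-nested case of (I), split at $t=n^{p_1+6}$. Then $L^+$ contributes at most $n^{-2+o(1)}$ to $\rho_n$. Since $u$ is orthogonal to $V_2$, the braces in the bound for $L^-$ can still be evaluated at $t=1$. ∎

**Proof of Remark 2.** Let $X_1$ and $X_2$ be $\sqrt n$ times the first two coordinate vectors, with $\beta_1=1$. Then (A1) and (A2) hold: both ratios converge as the cluster sizes increase, and (2) gives $\|x\|_A^2\ge|x|_\infty^2/2$. Let the $\epsilon_i$ be i.i.d. with $\Pr(|\epsilon_i|>x)\sim x^{-1/2}$.

By (4), $L_j(y)$ is a positive mixture of functions $N(y)^{-n}$, where $N(y)^2=\min_{v\in V_j}\{\|y-v\|_A^2+\|v\|_A^2/g\}$. Each $N$ is a norm with $N(\mu)\le\sqrt n$ and $N(\epsilon)\ge\max_{3\le i\le n}|\epsilon_i|/\sqrt2$. This maximum has order $n^2$ in probability, so $L_j(\mu+\epsilon)/L_j(\epsilon)\to1$ in probability. Swapping the first two coordinates turns $L_2(\epsilon)/L_1(\epsilon)$ into its reciprocal. That ratio is therefore at least 1 with probability at least $1/2$, and $BF_{21}^n$ does not tend to zero. ∎
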